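\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,booktabs}
\def\keywords#1{\par\noindent{\small\textbf{Keywords:} #1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\title{Quantum Annealing with a Linear Schedule Is Universal,\\ Even for Layered QUBOs of Constant Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study quantum annealing in its textbook form: start in the uniform superposition, interpolate linearly from a uniform transverse field to a quadratic unconstrained binary optimization (QUBO) objective, and measure. We prove that this procedure simulates every quantum circuit with polynomial overhead. It does so on QUBOs that consist of a chain of layers with 160 variables each, so predicting its output is BQP-complete at constant treewidth. The simulating QUBO is an exact penalty that can be added to an objective without changing its optimal value. Hence every polynomial-time quantum optimization algorithm, for time-expanded multi-commodity flow or any other problem in QUBO form, is matched by one forward anneal of an exact reformulation. In particular, there are explicit QUBOs whose unique optimum the annealer finds in polynomial time, and which no classical algorithm solves in polynomial time unless factoring is easy. Earlier universality results for a global transverse field need non-monotone control, and earlier superpolynomial speedups for the linear schedule need an oracle.
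\end{abstract}

\keywords{Quantum annealing; quadratic unconstrained binary optimization; BQP-completeness; treewidth; diabatic evolution; time-expanded graphs}

\section{Introduction}
\label{sec:intro}
Quantum annealing~\cite{kn,farhi} minimises a quadratic function $F$ of binary variables by evolving the uniform superposition under
\begin{equation}
 H(s)=-(1-s)\sum_i\sigma^x_i+sF
 \label{eq:anneal}
\end{equation}
while $s$ increases from $0$ to $1$. A large literature rewrites applied problems as QUBOs so that they can be given to this procedure. Our starting point is the work of Nikolidaki~\cite{nik} on multi-commodity flow in time-expanded graphs. There the QUBO is a chain of layers, and its treewidth and matrix-product-operator bond dimension are bounded in terms of the size of one layer. The questions left open in~\cite{nik} concern running time: how the annealing gap behaves on long chains, and whether a warm start helps.

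Behind these questions lies a more basic one: what can the evolution~\eqref{eq:anneal} compute in polynomial time? The Hamiltonian is \emph{stoquastic} (its off-diagonal entries are non-positive), and it has a single control, which moves in one direction. Werner~\cite{werner} records its universality as an open question and reports that it is expected to fail in the conventional, slowly annealed setting. We prove that, when the state is not required to remain the ground state, the evolution~\eqref{eq:anneal} with a linear schedule is universal.

\paragraph{Why a new construction is needed.}
There are three obstacles. First, stoquastic ground states have non-negative amplitudes, and gapped ground-state evolution can be simulated classically with postselection~\cite{bdot}. Excited states are more powerful~\cite{jgl}, but the annealer starts in the ground state and has no pulse with which to leave it. Second, perturbative gadgets are usually tuned to one small value of the transverse field, whereas an anneal passes through all values. Third, an optimization algorithm has to finish in a minimum of $F$, so the excitation must be undone.

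\paragraph{Universality.}
Given a circuit $\mathcal C$ and an accuracy $\eps$, we construct in polynomial time a QUBO $G(x,y)\ge0$ that has exactly one zero $(x,y(x))$ for each $x$. We scale its coefficients into $[-1,1]$ and anneal linearly for a polynomial time. The final state is within $\eps$ of
\[
 \sum_x\bra{x}\mathcal C\ket{0^n}\,\ket{x,y(x)}
\]
(Theorem~\ref{thm:main}). The schedule need not be tuned: one instance works for a whole class of smooth increasing schedules, with total times in a range of any prescribed polynomial ratio. The variables form layers of size $160$, and only equal or consecutive layers interact. Thus the layered structure of~\cite{nik}, which makes the \emph{minimum} easy to compute, does not make the \emph{annealer} easy to simulate unless $\mathrm{BPP}=\mathrm{BQP}$ (Corollary~\ref{cor:bqp}).

\paragraph{Optimization.}
The theorem remains true when an objective $f(x)$ is added to $G$, and $f+G$ is then an exact reformulation of $f$. So whatever solution quality a polynomial-time quantum algorithm attains on $f$, a forward anneal attains on $f+G$ (Corollary~\ref{cor:opt}). Once the formulation may be chosen, warm starts, reverse annealing and non-stoquastic drivers give at most a polynomial advantage over~\eqref{eq:anneal}. Shor's algorithm then yields a superpolynomial speedup for exact QUBO minimisation by annealing, assuming only that factoring is classically hard (Corollary~\ref{cor:factor}).

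\paragraph{Techniques.}
We write the circuit as a walk on words over a fixed alphabet, in which each step changes one letter. A potential that changes sign during the anneal drags the walk from its first word to its last. Negative gate entries come from an extra letter $\star$. While the walk is in progress, words containing $\star$ lie far \emph{below} it in energy, so virtual transitions through them contribute with the sign that stoquasticity forbids. Their levels cross the occupied level once before and once after the computation. At those times the walk is pinned at one of its ends, where it is almost decoupled from $\star$. In this way the annealer leaves the ground state, computes, and ends in a zero of $G$. A one-hot encoding with one extra variable per layer produces all the required terms from the uniform field.

\paragraph{Related work.}
Adiabatic computation with general local Hamiltonians is universal~\cite{adkllr}, also on a line~\cite{agik}. Jordan, Gosset and Love~\cite{jgl} proved universality for three-local stoquastic Hamiltonians started in an excited state. Crosson and Lidar~\cite{cl} advocate diabatic annealing, with universality among their reasons. Evolution under an Ising Hamiltonian with site-dependent transverse fields is BQP-complete~\cite{zllw}. The closest universality result is that of Werner~\cite{werner}, who builds on~\cite{cp}. It uses a global transverse field, but starts from a basis state and encodes the circuit in a precisely timed, non-monotone pulse sequence. Like ours, it needs a polynomial range of energy scales.

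The closest speedup is that of Zheng~\cite{zheng}, following~\cite{ghv,lwwz}. It concerns the path~\eqref{eq:anneal} with a black-box objective in place of a QUBO. It is unconditional in the query model and keeps the state in the ground state; ours is conditional and diabatic, and its instances are explicit and quadratic.

Several of our ingredients have precedents. The history states follow~\cite{adkllr,agik}, and a clock moved by a linear path appears in~\cite{lwwz}. Computation by single-letter changes under nearest-neighbour constraints appears in Wrochna's work on reconfiguration~\cite{wrochna}. Our encoding is a second-order gadget in the spirit of Bravyi and Hastings~\cite{bh}. Somma, Nagaj and Kieferov\'a~\cite{snk} used an excursion from the ground state and back to solve an oracle problem.

\paragraph{Organization.}
Section~\ref{sec:background} collects the analytic tools, and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:walk} turns a circuit into a walk, Section~\ref{sec:sweep} drives the walk by a stoquastic sweep, and Section~\ref{sec:qubo} encodes the sweep as a QUBO. Section~\ref{sec:main} proves the main theorem and its consequences. Section~\ref{sec:conclusions} concludes, and Appendix~\ref{app:par} lists the parameters.

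\section{Background}
\label{sec:background}
This section states the estimates used later. All spaces are finite-dimensional. Distances between states are taken up to a global phase, so multiples of the identity may be dropped from a Hamiltonian. The \emph{gap} is the difference between the two lowest eigenvalues. Constants in $O(\cdot)$ are absolute, and for operators $O(\cdot)$ refers to the norm.

\subsection{Approximate Evolution}
If $i\dot\psi=H(t)\psi$ and $\chi(t)$ is any $C^1$ family of vectors, Duhamel's formula gives
\begin{equation}
 \|\psi(t_1)-\chi(t_1)\|\le\|\psi(t_0)-\chi(t_0)\|+\int_{t_0}^{t_1}\|i\dot\chi-H\chi\|\,dt.
 \label{eq:duhamel}
\end{equation}
In particular, changing the Hamiltonian changes the final state by at most the time integral of the norm of the change.

\begin{proposition}[Adiabatic theorem {\cite[Theorem 3]{jrs}}]
\label{prop:adiabatic}
Let $H(t)$ be $C^2$ on $[t_0,t_1]$ with gap $\Delta(t)>0$. The evolution takes the ground state of $H(t_0)$ to that of $H(t_1)$ with error
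\[
 O\Bigl(\max_{t\in\{t_0,t_1\}}\frac{\|\dot H\|}{\Delta^2}+\int_{t_0}^{t_1}\Bigl(\frac{\|\ddot H\|}{\Delta^2}+\frac{\|\dot H\|^2}{\Delta^3}\Bigr)dt\Bigr).
\]
\end{proposition}

The next lemma is a form of the Schrieffer--Wolff method~\cite{bdl}. In part~(i), $H_0$ may have negative eigenvalues.

\begin{lemma}[Elimination]
\label{lem:elim}
Let $H_0$ be Hermitian, with all non-zero eigenvalues of modulus at least $\Delta$. Let $\Pi$ project onto its kernel and let $R$ be its pseudo-inverse. Let $V(t)$ be Hermitian and $C^1$ on an interval of length $T$, with $\|V\|\le a$, $\int\|\dot V\|\,dt\le a$ and $a\le\Delta/4$.
\begin{enumerate}
 \item[(i)] For initial states in the range of $\Pi$, the evolution under $H=H_0+V$ differs from the evolution under $H_{\rm eff}=\Pi V\Pi-\Pi VRV\Pi$ by $O(a/\Delta+Ta^3/\Delta^2)$, and from the evolution under $\Pi V\Pi$ by $O(a/\Delta+Ta^2/\Delta)$.
 \item[(ii)] If $H_0\ge0$ and $\Pi$ has rank at least two, then at each time the two lowest eigenvalues of $H$ are within $2a^2/\Delta$ of those of $\Pi V\Pi$ on the range of $\Pi$.
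\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\Omega_1=-RV\Pi$, $\Omega_2=RVRV\Pi-R^2V\Pi V\Pi$ and $\Omega=\Omega_1+\Omega_2$. Using $H_0R=I-\Pi$ we find
\[
 H(\Pi+\Omega)-(\Pi+\Omega)H_{\rm eff}=V\Omega_2+\Omega_1VRV\Pi-\Omega_2H_{\rm eff}=O(a^3/\Delta^2).
\]
Both $\|\Omega\|$ and $\int\|\dot\Omega\|\,dt$ are $O(a/\Delta)$. Apply~\eqref{eq:duhamel} to $\chi=(\Pi+\Omega)\psi_{\rm eff}$, where $\psi_{\rm eff}$ evolves under $H_{\rm eff}$. The second bound follows from $\|VRV\|\le a^2/\Delta$.

(ii) The upper bounds follow from the min--max principle. For the lower bounds put $Q=I-\Pi$. Then $\Pi VQ+QV\Pi\ge-(2a^2/\Delta)\Pi-(\Delta/2)Q$, so
\[
 H\ge\bigl(\Pi V\Pi-(2a^2/\Delta)\Pi\bigr)+(\Delta/2-a)Q.
\]
Since $\Delta/2-a\ge a$, the two lowest eigenvalues on the right come from the first block. \qed
\end{proof}

\subsection{Two Gap Bounds}
The first bound is the single-peak argument of Jarret and Jordan~\cite{jj}. The second is a quantitative Perron--Frobenius estimate.

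\begin{lemma}[Monotone potential]
\label{lem:path}
Let $V_0,\ldots,V_M$ be a monotone real sequence. The tridiagonal matrix with diagonal entries $V_j$ and off-diagonal entries $-1$ has gap at least $M^{-2}$.
\end{lemma}
\begin{proof}
By reflection assume that $V$ is non-decreasing. Let $g>0$ be the ground state, with eigenvalue $e$, and put $g_{-1}=g_{M+1}=0$. Then $g_{j+1}-2g_j+g_{j-1}=(V_j-e-2)g_j$. So the differences $g_{j+1}-g_j$ are first non-increasing and then non-decreasing, and the last is negative. Hence $g$ rises to a maximum at some index $j_0$ and then falls.

Write a normalised first excited state as $(g_jf_j)_j$. The gap equals $\mathcal E=\sum_kg_kg_{k+1}(f_{k+1}-f_k)^2$. Every edge $(k,k+1)$ between $j$ and $j_0$ has $g_kg_{k+1}\ge g_j^2$, so $g_j^2(f_j-f_{j_0})^2\le M\mathcal E$ by Cauchy--Schwarz. Since $\sum_jg_j^2f_j=0$, we obtain $1\le\sum_jg_j^2(f_j-f_{j_0})^2\le M^2\mathcal E$. \qed
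\end{proof}

\begin{lemma}[Small systems]
\label{lem:small}
Let $E$ be diagonal on $d$ qubits with $0\le E\le e_0$. For $0\le s<1$, the gap of $h=sE-(1-s)\sum_i\sigma^x_i$ is at least $e^{-e_0-d}(1-s)^d$.
\end{lemma}
\begin{proof}
By the Trotter formula, every entry of $e^{-h}$ is at least $\delta=e^{-e_0}(1-s)^d$. Let $\zeta_1\ge\zeta_2$ be its two largest eigenvalues and $g$ its positive unit eigenvector. The matrix $e^{-h}-\delta gg^\top$ is entrywise non-negative and has the positive eigenvector $g$, so its spectral radius is $\zeta_1-\delta$. Hence $\zeta_2\le\zeta_1-\delta$, and the gap is $\log(\zeta_1/\zeta_2)\ge\delta/\zeta_1\ge\delta e^{-d}$. \qed
\end{proof}

\section{Problem Formulation}
\label{sec:problem}
This section defines the annealing model and the form of the circuits to be simulated.

\subsection{QUBOs and Schedules}
A \emph{QUBO} is a multilinear polynomial of degree at most two in binary variables. We identify it with the corresponding diagonal operator, which is an Ising Hamiltonian, and write $\|f\|_1$ for the sum of the absolute values of its coefficients. A QUBO is \emph{normalised} if its non-constant coefficients lie in $[-1,1]$. It is \emph{layered of width $d$} if its variables can be split into a sequence of layers of size at most $d$ so that every monomial lies within two consecutive layers. Such a QUBO has treewidth at most $2d-1$ and bond dimension at most $d+2$, by the arguments of~\cite{nik}.

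\begin{definition}[Exact penalty]
A QUBO $G(x,y)$ with integer coefficients is an \emph{exact penalty} if $G\ge0$ and, for every $x$, there is exactly one $y=y(x)$ with $G(x,y)=0$.
\end{definition}
For any objective $f(x)$, the map $x\mapsto(x,y(x))$ is then a bijection from the minimisers of $f$ to those of $f+G$, and the optimal values agree.

\begin{definition}[Schedule]
Let $\tau>0$ and $W\ge1$. A \emph{$(\tau,W)$-schedule} is a $C^2$ function $s$ on an interval $[0,t_f]$ with $s(0)=0$, $s(t_f)=1$ and
\[
 \frac1{W\tau}\le\dot s\le\frac1\tau,\qquad|\ddot s|\le\frac1{\tau^2}.
\]
To \emph{anneal} $F$ is to evolve the uniform superposition under~\eqref{eq:anneal} with $s=s(t)$.
\end{definition}
Every such schedule has $t_f\le W\tau$. The linear schedule $s=t/t_f$ qualifies for each $t_f\in[\tau,W\tau]$.

\subsection{Circuits}
A \emph{circuit} $\mathcal C$ acts on $n\ge2$ wires and consists of $|\mathcal C|$ real orthogonal two-qubit gates with entries in $\{0,\pm1,\pm1/\sqrt2\}$. This loses no generality. With one extra wire that distinguishes real and imaginary parts, a circuit of Hadamard, $\pi/8$ and CNOT gates takes this form and keeps its output distribution on the original wires~\cite{rg}.

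By inserting swaps and identities, at polynomial cost, we assume that
\[
 \mathcal C=U_{N-1}\cdots U_{n+1}U_n,
\]
where $N\ge2n$ is a multiple of $n$ and $U_i$ acts on wires $i$ and $i+1$ modulo $n$.

Throughout, $W$ and $1/\eps\ge2$ are integers. We choose a fixed number of further parameters, one after another. ``Large enough'' always means at least a fixed polynomial in $N$, $W$, $1/\eps$ and the earlier parameters; ``small enough'' means that the reciprocal is large enough. All parameters are therefore polynomially bounded.

\section{A Circuit as a Walk on Words}
\label{sec:walk}
This section represents $\mathcal C$ by single-letter changes in a row of cells $0,\ldots,N$. The wires are stored in a queue of $n$ consecutive cells. A messenger repeatedly removes the leftmost bit and carries it to the right end of the queue, where a gate is applied.

\subsection{Letters and Moves}
There are six \emph{contents}: $\sy{blank}$, $\sy{dead}$, $\sy{live}_b$ and $\sy{new}_b$, with $b\in\{0,1\}$. There are six \emph{messages}: $\sy{put}_b$, $\sy{carry}_b$ and $\sy{get}$ travel to the right, and $\sy{back}$ travels to the left. The alphabet $\Sigma$ has $159$ letters:
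\begin{enumerate}
 \item six \emph{idle} letters, one for each content;
 \item $144$ \emph{active} letters, each given by a content, a side (left or right), a message and a level in $\{1,2\}$;
 \item eight \emph{gate} letters $g^-_{bc},g^+_{bc}$ with $b,c\in\{0,1\}$, and the letter $\star$.
\end{enumerate}
An active letter shows its level and message on its side, and level $0$ on the other side. All other letters show level $0$ on both sides. Two adjacent letters form a \emph{legal pair} if the levels they show each other are both $0$ or sum to $2$ or $3$, and their messages agree whenever both levels are positive. A word in $\Sigma^{N+1}$ is \emph{legal} if all its adjacent pairs are.

Let $\In(a,m)$ be the level-$2$ letter with content $a$ that shows $m$ on the side through which $m$ enters a cell. Define $\Out(a,m)$ in the same way with the side through which $m$ leaves.

A \emph{move} at cell $i$ is a weighted undirected edge between two letters. There are three kinds.
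\begin{enumerate}
 \item \emph{Handshakes}, of weight $1$. For every content, message and side that faces another cell, the level-$1$ letter is joined to the corresponding level-$2$ letter and to the idle letter with that content.
 \item \emph{Rules}, of weight $1$, as listed in Table~\ref{tab:rules}.
 \item \emph{Gates}. For $n\le i<N$, the letter $g^-_{bc}$ is joined to $g^+_{b'c'}$ with weight $\bra{b'c'}U_i\ket{bc}$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{The rules, for all bits $b,c$. At any given cell, each letter occurs in at most one rule.}
\label{tab:rules}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Cell & Before & After\\
\midrule
$i=0$ & idle $\sy{blank}$ & $\Out(\sy{dead},\sy{put}_0)$\\
$0<i<n$ & $\In(\sy{blank},\sy{put}_0)$ & $\Out(\sy{live}_0,\sy{put}_0)$\\
$n\le i<N$ & $\In(\sy{blank},\sy{put}_c)$ & $\Out(\sy{new}_c,\sy{back})$\\
all & $\In(\sy{live}_b,\sy{back})$ & $\Out(\sy{live}_b,\sy{back})$\\
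all & $\In(\sy{dead},\sy{back})$ & $\Out(\sy{dead},\sy{get})$\\
all & $\In(\sy{live}_b,\sy{get})$ & $\Out(\sy{dead},\sy{carry}_b)$\\
all & $\In(\sy{live}_b,\sy{carry}_c)$ & $\Out(\sy{live}_b,\sy{carry}_c)$\\
$n\le i<N$ & $\In(\sy{new}_b,\sy{carry}_c)$ & $g^-_{bc}$\\
$n\le i<N$ & $g^+_{bc}$ & $\Out(\sy{live}_b,\sy{put}_c)$\\
$i=N$ & $\In(\sy{blank},\sy{put}_c)$ & idle $\sy{live}_c$\\
\bottomrule
\end{tabular}
\end{table}

We work in the space with the words as orthonormal basis. Let $A$ be the sum over cells of the weighted adjacency matrices of the moves. Let $\bar A$ be its compression to the span of the legal words.

Put $\varphi=0$ on the idle $\sy{blank}$ letter, $\varphi=2$ on letters with content $\sy{dead}$ or $\sy{live}_b$, and $\varphi=1$ on all other letters, including $\star$. The \emph{potential} $\Phi$ of a word is the sum of $\varphi$ over its cells. For $x\in\{0,1\}^n$, the \emph{final word} $w(x)$ consists of $N-n+1$ idle $\sy{dead}$ letters followed by the idle letters $\sy{live}_{x_1},\ldots,\sy{live}_{x_n}$.

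\subsection{The History States}
\begin{lemma}[History]
\label{lem:history}
There are orthonormal vectors $h_0,\ldots,h_M$ with $M=O(N^2)$, supported on legal words without $\star$, such that:
\begin{enumerate}
 \item[(i)] $h_0$ is the word of idle $\sy{blank}$ letters, and $h_M=\sum_x\bra x\mathcal C\ket{0^n}\,\ket{w(x)}$;
 \item[(ii)] $\bar Ah_j=h_{j-1}+h_{j+1}$, where $h_{-1}=h_{M+1}=0$;
 \item[(iii)] $\Phi h_j=\Phi_jh_j$ for integers $0=\Phi_0<\Phi_1\le\cdots\le\Phi_{M-1}<\Phi_M$;
 \item[(iv)] no gate letter occurs in $h_j$ for $j\le2$ or $j\ge M-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The run.} Suppose that $\Out(a,m)$ faces an idle cell with content $a'$. Four handshakes take the levels of sender and receiver through
\begin{equation}
 (2,0),\ (2,1),\ (1,1),\ (1,2),\ (0,2).
 \label{eq:hand}
\end{equation}
They leave the sender idle with content $a$ and the receiver in the letter $\In(a',m)$. Starting from $h_0$, alternate such transfers with the rules, read from left to right, and with the gates, read from $g^-$ to $g^+$. Let $h_j$ be the vector obtained after $j$ moves.

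First, $\sy{put}_0$ travels from cell $0$ to cell $n$ and writes zeros in cells $1,\ldots,n$. Rounds $i=n,\ldots,N-1$ follow. At the start of round $i$, cells $0,\ldots,i-n$ are dead, cells $i-n+1,\ldots,i-1$ are live, cell $i$ is new and emits $\sy{back}$, and the rest are blank. A live or new cell $k$ stores wire $k$ modulo $n$. The message $\sy{back}$ reaches cell $i-n$ and returns as $\sy{get}$. Cell $i-n+1$ dies, and its bit, which is wire $i+1$, is carried to cell $i$. There $U_i$ is applied, cell $i$ becomes live, and wire $i+1$ is put into cell $i+1$. This starts the next round, or ends the run if $i+1=N$.

This proves (i), (iv) and $M=O(N^2)$. The value of $\varphi$ at a cell does not depend on the bits and never decreases. It increases in the first move and in the last, which proves~(iii).

\emph{No other moves.} Consider a word occurring in some $h_j$. A handshake on a pair with levels $(0,0)$ makes the word illegal. At most one pair has other levels. The list~\eqref{eq:hand} contains all legal non-zero level pairs, and the messages must agree, so a legal handshake on that pair is one step forward or backward along~\eqref{eq:hand}.

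In the states $(2,1)$ and $(1,2)$, a rule applied to the level-$2$ letter either lowers its level on that side to $0$ or replaces its message by one travelling the other way. Both results are illegal. In state $(1,1)$ no rule applies. In the states $(2,0)$ and $(0,2)$ the level-$2$ letter occurs in exactly one rule, which is the previous or the next move of the run, respectively. A gate letter has only its rule and its gate moves. Idle letters occur only in the first and last rules of Table~\ref{tab:rules}, and these letters are present at the relevant cells only in $h_0$ and $h_M$.

Thus every legal move is a forward or a backward move of the run. The forward moves map $h_j$ to $h_{j+1}$, either by an injective relabelling of words or by an orthogonal gate. The backward moves apply the transpose, and so map $h_{j+1}$ to $h_j$. This gives (ii) and $\|h_j\|=1$.

\emph{Orthogonality.} Call the result of erasing all bits from a word its \emph{shape}. All words in $h_j$ have one shape, and for $j\ge1$ it determines the shape of $h_{j-1}$. A repeated shape would therefore force the shape of $h_0$ to recur. This is impossible, because cell $0$ is never blank again. \qed
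\end{proof}

\section{The Stoquastic Sweep}
\label{sec:sweep}
This section moves $h_0$ to $h_M$ with a Hamiltonian $\gamma D+P$, where $D$ is a stoquastic sum of single-cell terms, $P$ is diagonal, and $\gamma$ decreases to zero. The matrix $-A$ cannot serve as $D$, because gates have entries of both signs.

\subsection{The Hamiltonian}
Let $\ket u$ be the unnormalised sum of the eight gate letters, and put
\[
 B=\sum_i\bigl(\ket u\bra u\bigr)_i,\qquad Y=\sum_i\bigl(\ket u\bra\star+\ket\star\bra u\bigr)_i.
\]
Gate letters and $\star$ show level $0$ on both sides, so $B$ and $Y$ preserve legality. Let $N_\star$ count the letters $\star$ in a word, and $N_{\rm ill}$ its illegal pairs. For positive integers $\mu,\Lambda,\xi$ with $\Lambda\ge\mu^2\ge4$, define
\begin{equation}
\begin{aligned}
 D&=\Lambda\Phi-A-B-\mu Y,\\
 P&=\Lambda\bigl(2(N+1)-\Phi\bigr)-\mu^2N_\star+\xi N_{\rm ill},\qquad K(\gamma)=\gamma D+P.
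\end{aligned}
\label{eq:K}
\end{equation}
Then $D=\sum_iD^{(i)}$, where $D^{(i)}$ acts on cell $i$. Its diagonal entries lie in $[0,2\Lambda]$. Its off-diagonal entries lie in $[-\mu,0]$, because $B$ adds $1$ to every gate weight. Since $\varphi(\star)=1$ and $\Lambda\ge\mu^2$, we have $P\ge0$. Moreover, $P$ vanishes on every final word.

\subsection{Analysis of the Sweep}
\begin{proposition}[Sweep]
\label{prop:sweep}
There are integers $\mu,\Lambda,\xi$ and $1/\nu\ge WN^2/\eps$, polynomial in $N$, $W$ and $1/\eps$, with the following properties.
\begin{enumerate}
 \item[(i)] For $\gamma\ge4$, the gap of $K(\gamma)$ is at least $\gamma\Lambda/2$, and $\bra{h_0}K(\gamma)\ket{h_0}$ exceeds the lowest eigenvalue by at most $\eps^2\gamma\Lambda$.
 \item[(ii)] Let $r(t)$ be $C^2$ and decrease from $2$ to $0$, with $\nu/W\le|\dot r|\le8\nu$ and $|\ddot r|\le\nu^2$. The evolution under $K(r^2)$ takes $h_0$ to within $O(\eps)$ of $h_M$.
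\end{enumerate}
\end{proposition}
\begin{proof}
We choose large enough integers $1/v,L,\mu,\Lambda,\xi$, in this order, and set $\nu=v/\Lambda$. Write $\gamma=r^2$ and $\theta=\Lambda(\gamma-1)$.

(i) Up to a constant, $K(\gamma)$ is the diagonal operator $\theta\Phi+\xi N_{\rm ill}$ plus an operator of norm $O(\gamma N\mu^2)$. For $\Lambda$ large enough this norm is at most $\eps^2\gamma\Lambda/2$. The diagonal operator is minimised at $h_0$, by a margin of at least $\theta\ge3\gamma\Lambda/4$. Both claims follow from Weyl's inequality.

(ii) \emph{Step 1: legal words.} The sweep lasts at most $2W/\nu$. Apply Lemma~\ref{lem:elim}(i) with $H_0=\xi N_{\rm ill}$ and $a=O(N\Lambda)$. With error $O(WN^2\Lambda^2/(\nu\xi))=O(\eps)$, we may restrict to legal words and use
\[
 \bar K=\theta\Phi-\gamma\bar A-\gamma B-\gamma\mu Y-\mu^2N_\star.
\]

\emph{Step 2: the state is pinned while $|\theta|\ge L$.} For $\theta\ge L$ put
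\[
 \chi=h_0+\alpha h_1+\beta h_2,\qquad\alpha=\frac{\gamma}{\theta\Phi_1},\qquad\beta=\frac{\gamma\alpha}{\theta\Phi_2}.
\]
By Lemma~\ref{lem:history}, the operators $B$, $Y$ and $N_\star$ annihilate $\chi$, and
\[
 (\bar K+\gamma\alpha)\chi=\gamma\alpha(\alpha h_1+\beta h_2)-\gamma\beta(h_1+h_3)=O(\theta^{-2}).
\]
The ratio $\gamma/\theta=1/\theta+1/\Lambda$ is monotone, of constant sign and $O(1/L)$. So $\|\chi-h_0\|$ and $\int\|\dot\chi\|\,dt$ are $O(1/L)$. Since $\Lambda|r-1|\le|\theta|\le3\Lambda|r-1|$,
\[
 \int_{|\theta|\ge L}\frac{dt}{\theta^2}\le\frac W\nu\int_{|r-1|\ge L/(3\Lambda)}\frac{dr}{\Lambda^2(r-1)^2}\le\frac{6W}{vL}.
\]
Apply~\eqref{eq:duhamel} to $e^{i\int\gamma\alpha\,dt}\chi$. When $\theta$ reaches $L$, the state is within $O(W/(vL))=O(\eps)$ of $h_0$. This bound does not depend on $\mu$ or $\Lambda$.

For $\theta\le-L$, subtract $\theta\Phi_M$ from $\bar K$ and repeat the argument with $h_{M-j}$ and $\Phi_{M-j}-\Phi_M$ in place of $h_j$ and $\Phi_j$. It shows that $h_M$ is preserved up to $O(\eps)$ from $\theta=-L$ to the end.

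\emph{Step 3: the signs.} Now let $|\theta|\le L$. Since $\Lambda\ge2L$, we have $v/W\le|\dot\theta|\le20v$ and $|\ddot\theta|=O(v^2)$, and this part lasts at most $T=2LW/v$. Apply Lemma~\ref{lem:elim}(i) with $H_0=-\mu^2N_\star$, $V=\bar K-H_0$ and $a=O(N\mu)$. The error is $O(TN^3/\mu)=O(\eps)$.

Here $\Pi$ projects onto the legal words without $\star$. The only term of $V$ that leaves this space is $-\gamma\mu Y$. It creates exactly one $\star$, and on such words $R=-\mu^{-2}$. Therefore
\[
 -\Pi VRV\Pi=+\gamma^2\,\Pi Y^2\Pi=\gamma^2B\Pi,
 \qquad H_{\rm eff}=\theta\Phi-\gamma\bar A+(\gamma^2-\gamma)B.
\]
As $|\gamma-1|\le L/\Lambda$, we may replace $H_{\rm eff}$ by $\theta\Phi-\bar A$ with error $O(TNL/\Lambda)=O(\eps)$. The term $B$ has cancelled, and the signed gates remain.

\emph{Step 4: transport.} By Lemma~\ref{lem:history}, $\theta\Phi-\bar A$ preserves the span of $h_0,\ldots,h_M$. On this span it is the matrix of Lemma~\ref{lem:path} with $V_j=\theta\Phi_j$. The diagonal is minimised at $j=0$ for $\theta>0$ and at $j=M$ for $\theta<0$, by a margin of at least $|\theta|$, and the off-diagonal part has norm at most $2$. So the gap is at least
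\[
 \max\{M^{-2},|\theta|-4\}\ge\frac{1+|\theta|}{6M^2},
\]
and the ground states at $\theta=L$ and $\theta=-L$ are within $O(1/L)$ of $h_0$ and $h_M$. The first two time derivatives of the matrix are $O(Nv)$ and $O(Nv^2)$, and $dt\le(W/v)|d\theta|$. Proposition~\ref{prop:adiabatic} gives the error $O(vWN^2M^6)$, uniformly in $L$. This is $O(\eps)$ by the choice of $v$, which was made first. \qed
\end{proof}

\begin{remark}[The computation takes place in an excited state]
At $\gamma=1$, the history states have energies in $[-2,2]$ under $H_{\rm eff}$, while $\bar K$ has expectation $-\mu^2$ in a legal word with one $\star$. The sweep is thus far from the ground state at that moment, and the classical simulation with postselection of~\cite{bdot} does not apply.
\end{remark}

\section{The QUBO Encoding}
\label{sec:qubo}
This section realises $K(\gamma)$ with binary variables and the uniform field $X=\sum_j\sigma_j^x$, and follows the anneal from $s=0$ to $s=1$. The parameters of Proposition~\ref{prop:sweep} are now fixed.

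\subsection{One Layer per Cell}
Layer $i$ has a variable $z_{i,\sigma}$ for each letter $\sigma\in\Sigma$ and one extra variable $z_{i,0}$, which makes $160$ in total. We identify a word with the bit string in which $z_{i,\sigma}=1$ exactly for the letter $\sigma$ in cell $i$, and all $z_{i,0}=0$. From now on $\Pi$ projects onto these strings. The function $P$ extends to a layered QUBO with integer coefficients: its single-cell terms are linear, and $N_{\rm ill}$ is the sum of $z_{i,\sigma}z_{i+1,\sigma'}$ over all $i$ and all illegal pairs $(\sigma,\sigma')$.

Let $\lambda$ be a large enough integer and $\kappa=1000\lambda\Lambda$. With $k_i=\sum_{\sigma\in\Sigma}z_{i,\sigma}$, put $E=\sum_iE_i$, where
\begin{equation}
 E_i=\frac{(k_i-1)(k_i-2)}4+\sum_{\{\sigma,\sigma'\}}p^{(i)}_{\sigma\sigma'}z_{i,\sigma}z_{i,\sigma'}
 +z_{i,0}\Bigl(\frac1\kappa+\sum_\sigma q^{(i)}_\sigma z_{i,\sigma}\Bigr).
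 \label{eq:E}
\end{equation}
The first sum runs over unordered pairs of distinct letters, and the coefficients are defined by
\begin{equation}
 \frac1{p^{(i)}_{\sigma\sigma'}}=4-\lambda D^{(i)}_{\sigma\sigma'},\qquad
 \frac1{1/\kappa+q^{(i)}_\sigma}=\kappa-\lambda D^{(i)}_{\sigma\sigma}-2-\sum_{\sigma'\ne\sigma}\frac1{p^{(i)}_{\sigma\sigma'}}.
 \label{eq:pq}
\end{equation}
By the bounds on the entries of $D^{(i)}$, both right-hand sides lie in $[4,\kappa]$. Hence $1/\kappa\le p\le1/4$ and $0\le q\le1/4$, and $E_i$ is bounded by an absolute constant.

\begin{lemma}[Layer gadget]
\label{lem:gadget}
The function $E$ vanishes on words and is at least $1/\kappa$ on all other strings. There is a real antisymmetric matrix $S$ with $[E,S]=X$ such that $S$ and $H_2=-\frac12[X,S]$ have norm $O(N\lambda\Lambda)$ and, on the range of $\Pi$,
\begin{equation}
 \Pi H_2\Pi=\lambda D-\kappa(N+1)I+O(N).
 \label{eq:H2}
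\end{equation}
\end{lemma}
\begin{proof}
All three terms of~\eqref{eq:E} are non-negative. The first is at least $1/2$ unless $k_i\in\{1,2\}$, the second is at least $1/\kappa$ if $k_i=2$, and the third is at least $1/\kappa$ if $z_{i,0}=1$. This proves the first claim.

Every single flip changes $E$ by at least $1/\kappa$ in absolute value. Indeed, raising $k_i$ from $0$ to $1$ lowers $E_i$ by at least $1/4$, and switching on a variable in any other situation raises it by at least $1/\kappa$. So we may set $S_{zz'}=1/(E(z)-E(z'))$ for strings $z,z'$ at Hamming distance one, and $S_{zz'}=0$ otherwise. Then $[E,S]=X$. Both $S$ and $H_2$ are sums of single-layer terms of norm $O(\kappa)$.

For words $w,w'$ we have $(H_2)_{ww'}=-\sum_z1/E(z)$, summed over their common neighbours $z$. Consider one layer. Distinct letters $\sigma,\sigma'$ have two common neighbours, with energies $1/2$ and $p_{\sigma\sigma'}$. By~\eqref{eq:pq}, the entry is $\lambda D^{(i)}_{\sigma\sigma'}-6$. The neighbours of a letter $\sigma$ have energies $1/2$, $p_{\sigma\sigma'}$ for $\sigma'\ne\sigma$, and $1/\kappa+q_\sigma$. The diagonal entry is therefore $\lambda D^{(i)}_{\sigma\sigma}-\kappa$. Summing over the layers gives~\eqref{eq:H2}. \qed
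\end{proof}

\subsection{The Full Anneal}
After $\lambda$, choose $\Gamma_1$ and then $\Gamma_0$ small enough, with $1/\Gamma_0$ an integer multiple of $\lambda$. Put
\begin{equation}
 \eta=\lambda\Gamma_0^2,\qquad F_0=E+\eta P,\qquad\tau=\frac1{\nu\eta\Gamma_0}=\frac1{\nu\lambda\Gamma_0^3}.
 \label{eq:F0}
\end{equation}
We write $O^*(\cdot)$ for a bound that hides a fixed polynomial in $N$, $W$, $1/\eps$ and the parameters up to $\lambda$. The hidden factor does not depend on $\Gamma_1$ or $\Gamma_0$. In particular, $\|\eta P\|=O^*(\Gamma_0^2)$, which we take to be at most $1/(2\kappa)$.

\begin{proposition}[Annealing $F_0$]
\label{prop:anneal}
For every $(\tau,W)$-schedule, annealing $F_0$ ends within $O(\eps)$ of $h_M$.
\end{proposition}
\begin{proof}
Let $\Gamma=(1-s)/s$, which decreases from $\infty$ to $0$.

\emph{Stage 1: $\Gamma\ge\Gamma_1$.} Here $1-s\ge\Gamma_1/2$. Without the term $s\eta P$, the Hamiltonian is a sum over independent layers, and Lemma~\ref{lem:small} bounds its gap below by a constant times $\Gamma_1^{160}$. For $\Gamma_0$ small enough, that term reduces this bound by at most one half. The first two time derivatives of $H$ are $O(N/\tau)$ and $O(N/\tau^2)$, and the stage lasts at most $W\tau$. By Proposition~\ref{prop:adiabatic}, it ends in the ground state with error $O^*(\Gamma_1^{-480}/\tau)=O^*(\Gamma_1^{-480}\Gamma_0^3)=O(\eps)$.

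\emph{Change of frame.} From now on $s\ge1/2$. In the time $t'$ with $dt'=s\,dt$, the Hamiltonian is $F_0-\Gamma X$. The derivative $\Gamma'=d\Gamma/dt'=-\dot s/s^3$ satisfies
\begin{equation}
 \frac1{W\tau}\le|\Gamma'|\le\frac8\tau,\qquad|\Gamma''|\le\frac{112}{\tau^2}.
 \label{eq:speed}
\end{equation}
The rotated state $e^{-\Gamma S}\psi$ evolves under $\tilde H-i\Gamma'S$, where $\tilde H=e^{-\Gamma S}(F_0-\Gamma X)e^{\Gamma S}$. We drop the term $-i\Gamma'S$, at a total cost of $\Gamma_1\|S\|=O(\eps)$. The two frames agree at the end, where $\Gamma=0$.

Since $[E,S]=X$, Taylor expansion in $\Gamma$ gives
\begin{equation}
 \tilde H=E+\Gamma^2H_2+\eta P+Z(\Gamma),\qquad
 \|\partial_\Gamma^jZ\|=O^*\bigl(\bar\Gamma^{3-j}\bigr)\quad(j=0,1,2),
 \label{eq:taylor}
\end{equation}
where $\bar\Gamma=\max\{\Gamma,\Gamma_0\}$. Here $Z$ is the sum of the third-order remainder of $e^{-\Gamma S}(E-\Gamma X)e^{\Gamma S}$ and the first-order remainder of $\eta e^{-\Gamma S}Pe^{\Gamma S}$. Their derivatives are unitary conjugates of nested commutators with $S$, which gives the stated bounds. Put $\gamma=\Gamma^2/\Gamma_0^2$, so that $\eta\gamma=\lambda\Gamma^2$, and let $V=\tilde H-E$. By~\eqref{eq:H2},
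\begin{equation}
 \Pi V\Pi=\eta K(\gamma)-\kappa(N+1)\Gamma^2I+O(N\Gamma^2)+O^*(\bar\Gamma^3).
 \label{eq:eff}
\end{equation}

\emph{Stage 2: $\Gamma_1\ge\Gamma\ge2\Gamma_0$.} Here $\gamma\ge4$ and $\|V\|=O^*(\Gamma^2)$. For each fixed $\Gamma$, apply Lemma~\ref{lem:elim}(ii) with $H_0=E$ and $\Delta=1/\kappa$. Its error $O^*(\Gamma^4)$ and the errors in~\eqref{eq:eff} add up to at most $\eps^2\lambda\Lambda\Gamma^2/2$, for $\lambda$ large enough and $\Gamma_1$ small enough. By Proposition~\ref{prop:sweep}(i), the gap of $\tilde H$ is at least $\lambda\Lambda\Gamma^2/4$, and the energy of $h_0$ exceeds the ground energy by at most $2\eps^2\lambda\Lambda\Gamma^2$. So the ground state is within $O(\eps)$ of $h_0$.

By Lemma~\ref{lem:gadget}, \eqref{eq:speed} and~\eqref{eq:taylor}, the first two $t'$-derivatives of $\tilde H$ are $O(N\lambda\Lambda\Gamma/\tau)$ and $O(N\lambda\Lambda/\tau^2)$. These constants are absolute, because the contributions of $Z$ carry an extra factor $\Gamma\le\Gamma_1$. Since $dt'\le W\tau|d\Gamma|$, the error in Proposition~\ref{prop:adiabatic} is
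\[
 O\Bigl(\frac{N}{\tau\lambda\Lambda\Gamma_0^3}+\frac{WN^2}{\tau\lambda\Lambda}\int_{2\Gamma_0}^{\Gamma_1}\frac{d\Gamma}{\Gamma^4}\Bigr)=O\Bigl(\frac{WN^2\nu}{\Lambda}\Bigr)=O(\eps).
\]
Thus the rotated state is within $O(\eps)$ of $h_0$ when $\Gamma=2\Gamma_0$.

\emph{Stage 3: $\Gamma\le2\Gamma_0$.} This stage lasts at most $T=2\Gamma_0W\tau=2W/(\nu\eta)=O^*(\Gamma_0^{-2})$. The norm and the total variation of $V$ are $O^*(\Gamma_0^2)$. By Lemma~\ref{lem:elim}(i), we may replace $\tilde H$ by $\Pi V\Pi$ with error $O^*(\Gamma_0^2)$. By~\eqref{eq:eff}, we may then replace it by $\eta K(\gamma)$ with error
\[
 T\bigl(O(N\Gamma_0^2)+O^*(\Gamma_0^3)\bigr)=O\Bigl(\frac{WN}{\nu\lambda}\Bigr)+O^*(\Gamma_0)=O(\eps).
\]
In the time $\eta t'$, the Hamiltonian is now $K(r^2)$ with $r=\Gamma/\Gamma_0$. By~\eqref{eq:F0} and~\eqref{eq:speed}, we have $\nu/W\le|\dot r|\le8\nu$ and $|\ddot r|\le112\nu^2\Gamma_0\le\nu^2$ in that time. Proposition~\ref{prop:sweep}(ii) completes the proof. \qed
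\end{proof}

\section{Universality and Optimization}
\label{sec:main}
This section rounds $F_0$ to an exact penalty and draws the consequences.

\subsection{The Main Theorem}
\begin{theorem}[Universality of forward annealing]
\label{thm:main}
Let $\mathcal C$ be a circuit on $n$ wires, let $f(x)$ be a QUBO in $n$ variables with integer coefficients, and let $W\ge1$ and $1/\eps\ge2$ be integers. In time polynomial in $n$, $|\mathcal C|$, $\|f\|_1$, $W$ and $1/\eps$, one can compute a QUBO $G(x,y)$ and positive integers $\rho,\tau$, bounded by a polynomial in the same quantities, such that:
\begin{enumerate}
 \item[(i)] $G$ is an exact penalty and is layered of width $160$;
 \item[(ii)] $F=(f+G)/\rho$ is normalised;
 \item[(iii)] for every $(\tau,W)$-schedule, and in particular for the linear schedule of any duration in $[\tau,W\tau]$, annealing $F$ ends within $\eps$ of $\sum_x\bra x\mathcal C\ket{0^n}\,\ket{x,y(x)}$.
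\end{enumerate}
\end{theorem}
\begin{proof}
Take $F_0$ and $\tau$ from~\eqref{eq:F0}. Let $x_k$ be the variable of the idle letter $\sy{live}_1$ in layer $N-n+k$, and let $y$ collect all other variables. Let $\rho$ be the least multiple of $\kappa/\eta$ that is at least $W\tau(N+\|f\|_1)/\eps$. Round the coefficients $p$ and $q$ of~\eqref{eq:E} up to multiples of $1/\rho$, and call the resulting QUBO $F_1$. These coefficients lie in $\mathbb Q(\sqrt2)$, so the rounding can be done exactly. Define
\[
 G=\rho F_1+\sum_{i=0}^N\ \sum_{\sigma\notin\Sigma_i}z_{i,\sigma},
\]
where $\Sigma_i$ is the set of letters that occur in cell $i$ of some final word. Then $G$ has integer coefficients and is layered of width $160$.

On a string that is not a word, $F_1\ge1/\kappa-\|\eta P\|>0$. On a word, the rounded monomials vanish and $F_1=\eta P\ge0$. The added sum vanishes on a word only if the word is final, and then $P=0$ as well. So $G\ge0$, and its zeros are exactly the words $w(x)=(x,y(x))$. This proves~(i).

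The non-constant coefficients of $E$ have modulus at most $3/4$. Passing to $F$ changes each by at most $O^*(\Gamma_0^2)+(1+\|f\|_1)/\rho\le1/4$, which proves~(ii).

Finally, $\|F-F_0\|=O((N+\|f\|_1)/\rho)$ and the anneal lasts at most $W\tau$. By~\eqref{eq:duhamel} and Proposition~\ref{prop:anneal}, annealing $F$ ends within $O(\eps)$ of $h_M$. By Lemma~\ref{lem:history}(i), this is the required state. Dividing $\eps$ by an absolute constant at the outset gives~(iii). \qed
\end{proof}

\subsection{Consequences}
\begin{corollary}[BQP-completeness at constant width]
\label{cor:bqp}
The following promise problem is BQP-complete. The input is a normalised layered QUBO of width $160$ with rational coefficients, one of its variables, and a time $t_f$ in unary. Decide whether, after the linear anneal of duration $t_f$, that variable is measured as $1$ with probability at least $2/3$ or at most $1/3$.
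\end{corollary}
\begin{proof}
Membership follows by Trotterisation~\cite{dmv}. For hardness, apply Theorem~\ref{thm:main} with $f=0$, $W=1$ and $\eps=1/10$ to a circuit whose error probability is at most $1/10$. \qed
\end{proof}

\begin{corollary}[Annealing matches every quantum optimizer]
\label{cor:opt}
Let $\mathcal S$ be a polynomial-time quantum algorithm that receives a QUBO $f$ with polynomially bounded integer coefficients, possibly with classical side information, and returns an assignment. From the same input one can compute, in classical polynomial time, an exact penalty $G$, a normalising factor $\rho$ and a polynomial time $\tau$ with the following property. Up to any prescribed inverse-polynomial error in total variation, the linear anneal of $(f+G)/\rho$ of duration $\tau$ returns $(x,y(x))$, with $x$ distributed as the output of $\mathcal S$.
\end{corollary}
\begin{proof}
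Write $\mathcal S$, with its input fixed, as a circuit with output wires $x$ and work wires $x'$. Regard $f$ as a function of all wires that does not depend on $x'$, and apply Theorem~\ref{thm:main}. Here the exact penalty is in the variables $((x,x'),y)$: the work wires are carried along as variables of zero cost, and the returned string has value $f(x)$. \qed
\end{proof}

This applies in particular to the QUBO of~\cite{nik} for energy-aware multi-commodity flow, when costs and capacities are polynomially bounded. The side information may be a predicted flow. Any polynomial-time quantum solver in the hybrid algorithm of~\cite{nik}, warm-started or not, can thus be replaced by a linear anneal from the uniform superposition.

\begin{corollary}[Speedup without an oracle]
\label{cor:factor}
There is a polynomial-time map from integers $J\ge2$ to normalised QUBOs $F_J$ and times $\tau_J=\mathrm{poly}(\log J)$ with the following properties. The minimiser of $F_J$ is unique and contains the prime factorisation of $J$. The linear anneal of duration $\tau_J$ returns it with probability at least $0.99$. Hence no randomised classical algorithm minimises these QUBOs in polynomial time, unless integers can be factored in randomised polynomial time.
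\end{corollary}
\begin{proof}
Encode a factorisation as a sorted list of primes, padded in a fixed way. A polynomial-size NAND circuit checks that a string is the encoding for $J$, using~\cite{aks} for primality. Introduce a variable for each input and each gate. For a gate with inputs $a,b$ and output $1-d$, add the term $ab-2(a+b)d+3d$. It is zero if $d=ab$ and positive otherwise. Add also one minus the output bit. The resulting QUBO is non-negative and has a unique zero $x^*$.

Shor's algorithm~\cite{shor}, followed by evaluation of the checking circuit, gives a circuit that outputs $x^*$ with probability at least $0.999$. Let $\mathcal C$ run this circuit, copy the output to fresh wires, and run the circuit backwards. The amplitude of $\ket{x^*,0\ldots0}$ in $\mathcal C\ket{0\ldots0}$ equals that success probability. Let $f$ be the QUBO above on the fresh wires, plus the sum of all other wires. Its unique minimiser is $(x^*,0\ldots0)$. Theorem~\ref{thm:main} with $\eps=0.001$ gives success probability at least $0.998^2>0.99$. \qed
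\end{proof}

\begin{remark}[Scope]
The polynomials in Theorem~\ref{thm:main} have very large degree, the evolution is noiseless, and the coefficients must be set to inverse-polynomial precision. The theorem determines the complexity of the model and is not a proposal for present hardware. The algorithm is carried by the penalty $G$, so nothing is claimed about annealing the unmodified objective $f$. The width bound also concerns $G$ alone. In Corollary~\ref{cor:factor}, $f$ couples distant layers, as it must, since a QUBO of constant width is minimised by dynamic programming.
\end{remark}

\subsection{An Open Problem}
\begin{problem}[Restricted coefficients]
\label{op:coeff}
Does Corollary~\ref{cor:bqp} remain true when the coefficients are drawn from a fixed finite set, or when the QUBO is required to be the flow encoding of~\cite{nik} itself?
\end{problem}
Our proof uses weak couplings between layers to cross the regime of strong transverse field. Either restriction would require a different treatment of that regime.

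\section{Conclusions}
\label{sec:conclusions}
We proved that quantum annealing with a uniform transverse field, a quadratic objective and a linear schedule is polynomially equivalent to the circuit model (Theorem~\ref{thm:main}). This holds already for chains of layers of constant size, where treewidth and bond dimension are bounded (Corollary~\ref{cor:bqp}). For optimization, the freedom to choose the QUBO formulation is worth as much as full quantum control, up to polynomial factors (Corollary~\ref{cor:opt}). If factoring is classically hard, it gives a superpolynomial speedup on explicit instances with a unique optimum (Corollary~\ref{cor:factor}). Whether the same power survives with restricted coefficients remains open (Problem~\ref{op:coeff}).

\begin{thebibliography}{99}
\bibitem{aks} M. Agrawal, N. Kayal, N. Saxena. PRIMES is in P. \emph{Ann. of Math.} 160:781--793, 2004.
\bibitem{adkllr} D. Aharonov, W. van Dam, J. Kempe, Z. Landau, S. Lloyd, O. Regev. Adiabatic quantum computation is equivalent to standard quantum computation. \emph{SIAM J. Comput.} 37:166--194, 2007.
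\bibitem{agik} D. Aharonov, D. Gottesman, S. Irani, J. Kempe. The power of quantum systems on a line. \emph{Commun. Math. Phys.} 287:41--65, 2009.
\bibitem{bdl} S. Bravyi, D. DiVincenzo, D. Loss. Schrieffer--Wolff transformation for quantum many-body systems. \emph{Ann. Phys.} 326:2793--2826, 2011.
\bibitem{bdot} S. Bravyi, D. DiVincenzo, R. Oliveira, B. Terhal. The complexity of stoquastic local Hamiltonian problems. \emph{Quantum Inf. Comput.} 8:361--385, 2008.
\bibitem{bh} S. Bravyi, M. Hastings. On complexity of the quantum Ising model. \emph{Commun. Math. Phys.} 349:1--45, 2017.
\bibitem{cp} F. Cesa, H. Pichler. Universal quantum computation in globally driven Rydberg atom arrays. \emph{Phys. Rev. Lett.} 131:170601, 2023.
\bibitem{cl} E. J. Crosson, D. A. Lidar. Prospects for quantum enhancement with diabatic quantum annealing. \emph{Nat. Rev. Phys.} 3:466--489, 2021.
\bibitem{dmv} W. van Dam, M. Mosca, U. Vazirani. How powerful is adiabatic quantum computation? In \emph{FOCS}, 2001.
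\bibitem{farhi} E. Farhi, J. Goldstone, S. Gutmann, M. Sipser. Quantum computation by adiabatic evolution. arXiv:quant-ph/0001106, 2000.
\bibitem{ghv} A. Gily\'en, M. Hastings, U. Vazirani. (Sub)Exponential advantage of adiabatic quantum computation with no sign problem. In \emph{STOC}, 2021.
\bibitem{jrs} S. Jansen, M.-B. Ruskai, R. Seiler. Bounds for the adiabatic approximation with applications to quantum computation. \emph{J. Math. Phys.} 48:102111, 2007.
\bibitem{jj} M. Jarret, S. P. Jordan. Adiabatic optimization without local minima. \emph{Quantum Inf. Comput.} 15:181--199, 2015.
\bibitem{jgl} S. P. Jordan, D. Gosset, P. J. Love. QMA-complete problems for stoquastic Hamiltonians and Markov matrices. \emph{Phys. Rev. A} 81:032331, 2010.
\bibitem{kn} T. Kadowaki, H. Nishimori. Quantum annealing in the transverse Ising model. \emph{Phys. Rev. E} 58:5355, 1998.
\bibitem{lwwz} J. Leng, K. Wu, X. Wu, Y. Zheng. (Sub)Exponential quantum speedup for optimization. arXiv:2504.14841, 2025.
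\bibitem{nik} A. Nikolidaki. Learning-augmented QUBO for time-expanded multi-commodity flow. arXiv preprint, November 2026.
\bibitem{rg} T. Rudolph, L. Grover. A 2 rebit gate universal for quantum computing. arXiv:quant-ph/0210187, 2002.
\bibitem{shor} P. W. Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. \emph{SIAM J. Comput.} 26:1484--1509, 1997.
\bibitem{snk} R. D. Somma, D. Nagaj, M. Kieferov\'a. Quantum speedup by quantum annealing. \emph{Phys. Rev. Lett.} 109:050501, 2012.
\bibitem{werner} M. Werner. Polynomial equivalence of the global transverse-field Ising model and the gate model of quantum computation. arXiv:2607.01227, 2026.
\bibitem{wrochna} M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. \emph{J. Comput. Syst. Sci.} 93:1--10, 2018.
\bibitem{zheng} Y. Zheng. Vanilla adiabatic quantum optimization can have subexponential advantage. arXiv:2611.24035, 2026.
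\bibitem{zllw} Y. Zheng, J. Leng, Y. Liu, X. Wu. On the computational complexity of Schr\"odinger operators. arXiv:2411.05120, 2024.
\end{thebibliography}

\appendix
\section{Summary of Parameters}
\label{app:par}
The parameters are listed in the order in which they are chosen. Each depends only on the input and on those above it.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Symbol & Role & Main use\\
\midrule
$v$ & speed of the transport & Proposition~\ref{prop:sweep}, Step 4\\
$L$ & half-width of the transport window & Proposition~\ref{prop:sweep}, Step 2\\
$\mu$ & coupling to the letter $\star$ & Proposition~\ref{prop:sweep}, Step 3\\
$\Lambda$ & strength of the potential; fixes $\nu=v/\Lambda$ & Proposition~\ref{prop:sweep}, (i) and Step 3\\
$\xi$ & penalty for illegal pairs & Proposition~\ref{prop:sweep}, Step 1\\
$\lambda$ & accuracy of the layer gadget; fixes $\kappa$ & Proposition~\ref{prop:anneal}, Stages 2 and 3\\
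$\Gamma_1$ & start of the perturbative regime & Proposition~\ref{prop:anneal}, Stage 2\\
$\Gamma_0$ & field at which the circuit runs; fixes $\eta$, $\tau$ & Proposition~\ref{prop:anneal}, Stages 1 and 3\\
$\rho$ & normalising factor & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
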